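\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Randomized Kaczmarz with Negative and Complex Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized Kaczmarz with averaging combines $q$ independent row updates using fixed weights. With positive weights, the iteration count on a consistent system is at least of order $\kappa$ for every $q$, where $\kappa$ is the condition number of the normal equations under the best row scaling. We ask what changes when the weights may be negative or complex. We show that on every matrix the count is at least of order $\kappa/\sqrt q$ for real weights and $(\kappa/q)^{2/3}$ for complex weights. Both bounds are attained, up to absolute constants on $6\times3$ matrices and up to logarithmic factors on Gaussian matrices with a geometrically decaying spectrum. In particular, one fixed complex relaxation parameter per row can take the ordinary single-thread method from $\kappa$ to $\kappa^{2/3}$ iterations with no momentum term, and this exponent cannot be lowered.
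\end{abstract}

\section{Introduction}
Row-action methods solve a linear system while reading only a few equations at a time. We consider a consistent system
\[
Ax=b,\qquad A\in\R^{m\times n},\quad m\ge n\ge2,
\]
where $A$ has full column rank and no zero rows. The solution is $x^\star$, the rows are $A_i$, and $u_i=A_i^\top/\norm{A_i}$. We write $\norm{\cdot}$ for the Euclidean and spectral norms, $r(\cdot)$ for the spectral radius, and $^*$ for the conjugate transpose.

\subsection{Randomized Kaczmarz with Averaging}
Randomized Kaczmarz (RK) projects the iterate onto the hyperplane of one random equation \cite{SV}. Moorman, Tu, Molitor and Needell \cite{MTMN} study a version with $q$ threads,
\begin{equation}\label{eq:update}
x^{k+1}=x^k-\frac1q\sum_{i\in\tau_k}w_i\,\frac{A_ix^k-b_i}{\norm{A_i}^2}\,A_i^\top .
\end{equation}
Here $\tau_k$ consists of $q$ indices drawn independently with probabilities $p_1,\dots,p_m$, and the weights $w_i$ are fixed. For $q=1$ this is RK with one relaxation parameter per row. Their analysis couples weights and probabilities through $p_iw_i\propto\norm{A_i}^2$. They find that the rate improves with $q$ and then levels off.

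\subsection{Negative and Complex Weights}
The coupling in \cite{MTMN} is there to preserve the least-squares solution of an inconsistent system, and it forces the weights to be positive. On a consistent system $x^\star$ is a fixed point of \eqref{eq:update} for all weights. This raises the question studied here: \emph{how much faster can \eqref{eq:update} be if the weights need not be positive?}

A negative weight moves the iterate away from the sampled hyperplane. A complex weight makes the iterate complex, which changes storage and work by a constant factor. Taking the real part at the end can only reduce the error.

The error $e^k=x^k-x^\star$ satisfies
\[
e^{k+1}=T_ke^k,\qquad T_k=I-\frac1q\sum_{i\in\tau_k}w_iu_iu_i^\top .
\]

\begin{definition}\label{def:gap}
The mean-square rate of \eqref{eq:update} is
\[
\rho=\lim_{k\to\infty}\big(\E\norm{T_{k-1}\cdots T_0}_F^2\big)^{1/k}.
\]
The optimal gaps $\delta_+(q)$, $\delta_\R(q)$ and $\delta_\C(q)$ are the suprema of $1-\rho$ over all probability vectors $p$ and all nonnegative, real and complex weights, respectively. The optimally scaled condition number is
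\[
\kappa_\star=\inf_{c\ge0}\ \frac{\lambda_{\max}(\sum_ic_iu_iu_i^\top)}{\lambda_{\min}(\sum_ic_iu_iu_i^\top)} .
\]
\end{definition}

Up to a constant, the reciprocal of a small gap is the asymptotic number of iterations per digit of accuracy from the worst starting point. All four quantities are unchanged when rows of $A$ are rescaled.

\subsection{Contributions}
We determine the largest possible gap in each class of weights, as a function of $\kappa_\star$ and $q\le\kappa_\star$, up to absolute constants.
\begin{center}
\begin{tabular}{l|c|c|c}
weights & nonnegative & real & complex\\ \hline
largest gap & $1/\kappa_\star$ & $\sqrt q/\kappa_\star$ & $(q/\kappa_\star)^{2/3}$\\ \hline
gap tends to $1$ as $q\to\infty$ & iff $\kappa_\star=1$ & iff $I\in\operatorname{span}\{u_iu_i^\top\}$ & always
\end{tabular}
\end{center}
The nonnegative column is elementary and is included for comparison.

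The upper bounds hold for every matrix and every sampling distribution, and do not involve $m$ or $n$. We match them with explicit weights on tall matrices. Up to factors independent of the spectrum, the real bound is attained for every spectrum, and the complex bound is attained for geometric spectra with a fixed ratio.

We also treat square matrices in general position. Negative weights are useless there, but complex weights still reach the exponent $2/3$ with a single thread.

These results describe what the iteration \eqref{eq:update} can achieve. Our weights do not depend on $b$, but we compute them from a factorization of $A$, which is no cheaper than solving one system.

\subsection{Organization}
Section~\ref{sec:conv} gives the upper bounds. Sections~\ref{sec:tall} and~\ref{sec:square} construct weights for tall and square systems, and Section~\ref{sec:examples} applies the results to three families of matrices. Proofs are in the appendices.

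\subsection{Related Work}
Averaged updates with positive weights are analyzed in \cite{MTMN,RT,Necoara}. The saturation of the speedup is the critical batch size phenomenon of mini-batch stochastic gradient descent (SGD) \cite{MBB}. Sampling probabilities for RK are optimized in \cite{DSP,AWL}, and \cite{AWL} uses the exact second-moment operator, as we do. Optimal positive row scalings are studied in \cite{QGHYZ}. More recent work optimizes positive weights for Cimmino's method \cite{Sharma} and coupled weights for noisy data \cite{TMT}. Every fixed choice of positive weights and probabilities in \eqref{eq:update} has gap at most $4/\kappa_\star$.

Weights that are not positive have appeared in deterministic methods. Xiao and Boyd \cite{XB} observed that the fastest consensus iteration can have negative edge weights. Kircheis and Potts \cite{KP} use unconstrained density compensation weights to invert nonuniform Fourier transforms exactly. Complex relaxation parameters are used for complex-shifted systems \cite{HG}. Friedland \cite{Friedland} showed that a complex diagonal scaling can give a matrix any spectrum, provided its principal minors are nonzero; we use this theorem. In these settings large weights cause no sampling variance, and that variance is what determines our exponents.

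Our complex construction borrows the idea of adding a skew coupling between fast and slow modes from the work on nonreversible diffusions \cite{HHS,LNP}. Summability criteria like our Lemma~\ref{lem:suff} are standard for SGD on quadratics; see, for example, \cite[Theorem~1]{Yarotsky}.

The usual route to acceleration changes the algorithm by adding momentum. With $\kappa_F=\norm{A}_F^2/\sigma_{\min}^2(A)$, Garg and Derezi\'nski \cite{GD} show that classical momentum with $q$ threads needs $O(\kappa_F/q+\sqrt{\kappa_F})$ iterations, up to logarithms. On the Gaussian family of Section~\ref{sec:examples}, complex weights without momentum improve on this bound. The Nesterov-type method of Liu and Wright \cite{LW} has square-root dependence on the condition number with one thread, and our upper bound shows that no fixed weights can match that dependence. We know of no earlier result in which a fixed relaxation of RK improves the exponent of $\kappa_\star$.

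\section{Convergence with Arbitrary Weights}\label{sec:conv}
Two matrices govern the analysis. One is the mean update, and the other is what the mean update would be without cancellation between rows.

\begin{definition}
For probabilities $p$, weights $w\in\C^m$ and Hermitian $X$, let
\begin{gather*}
B=\sum_ip_iw_i\,u_iu_i^\top,\qquad N=\sum_ip_i|w_i|\,u_iu_i^\top,\\
\cN(X)=\sum_ip_i|w_i|^2(u_i^\top Xu_i)\,u_iu_i^\top,\qquad \Phi(X)=\E[T_0^*XT_0].
\end{gather*}
\end{definition}

Note that $B^\top=B$, although $B$ need not be Hermitian. The next lemma collects standard facts. We write $\norm{v}_X^2=v^*Xv$.

\begin{lemma}\label{lem:basic}
The rate $\rho$ is the spectral radius of $\Phi$, and
\begin{equation}\label{eq:Phi}
\Phi(X)=(I-B)^*X(I-B)+\tfrac1q\big(\cN(X)-B^*XB\big).
\end{equation}
Moreover, for $0<\delta<1$:
\begin{enumerate}
\item[(a)] If $\rho<1-\delta$, then $\Phi(X)\preceq(1-\delta)X$ for some $X\succ0$. Conversely, any such $X$ gives $\rho\le1-\delta$ and $\E\norm{e^k}_X^2\le(1-\delta)^k\norm{e^0}_X^2$.
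\item[(b)] We have $\rho\ge r(I-B)^2$. For fixed $p$ and $w$, $\rho\to r(I-B)^2$ as $q\to\infty$.
\end{enumerate}
\end{lemma}

\subsection{The Cost of Cancellation}
Cancellation can make $B$ much better conditioned than $N$, but the sampling noise is still governed by $N$. The following lemma quantifies this.

\begin{lemma}\label{lem:nec}
Suppose $0<\delta<1-\rho$. Then every eigenvalue of $B$ has real part at least $\delta/2$, the matrix $N$ is positive definite, and
\[
\tr N\le2q,\qquad \norm{N}_F\le2\sqrt q,\qquad \delta^3\le2q\,\lambda_{\min}(N)^2 .
\]
If the weights are real, then also $\delta\le2\lambda_{\min}(N)$.
\end{lemma}

The cubic inequality is the source of the exponent $2/3$. It rests on a bound for the response of the mean iteration to noise. That bound is independent of the norm $\norm{\cdot}_X$ in which the method contracts, because $B$ is complex symmetric.

\subsection{General Result}
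\begin{theorem}\label{thm:upper}
For every $A$ and every $q\ge1$,
\begin{equation}\label{eq:upper}
\delta_+(q)\le\frac4{\kappa_\star},\qquad
\delta_\R(q)\le\frac{4\sqrt q}{\kappa_\star},\qquad
\delta_\C(q)\le2\Big(\frac q{\kappa_\star}\Big)^{2/3}.
\end{equation}
Compared with the best nonnegative weights for the same number of threads,
\begin{equation}\label{eq:compare}
\delta_\R(q)\le8\sqrt q\;\delta_+(q),\qquad \delta_\C(q)\le4\big(q\,\delta_+(q)\big)^{2/3}.
\end{equation}
With one thread, $\delta_\R(1)=\delta_+(1)$.
\end{theorem}

So negative weights can help only through averaging. Theorem~\ref{thm:upper} leaves room for complex weights to help even when $q=1$. The next result shows that a large gain requires weights for which a single update can increase the error.

\begin{proposition}\label{prop:disc}
If $|1-w_i|\le1$ for all $i$, then $1-\rho\le4n/\kappa_\star$ for every $p$ and $q$.
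\end{proposition}

\section{Tall Systems}\label{sec:tall}
To separate the spectrum from the directions of the rows, write
\begin{equation}\label{eq:factor}
A=Y\Sigma V^\top,\qquad \Sigma=\operatorname{diag}\big(\sqrt{\lambda_1},\dots,\sqrt{\lambda_n}\big),\qquad 1=\lambda_1\ge\dots\ge\lambda_n=1/\kappa .
\end{equation}
Here $V$ is orthogonal and the rows $y_i^\top$ of $Y\in\R^{m\times n}$ have norm at most one. After scaling $A$, the singular value decomposition is one such factorization. An orthogonal change of variables lets us take $V=I$ from now on.

Let $L=\max\{1,\max_i(y_{in}/y_{i1})^2\}$, with $L=\infty$ if some $y_{i1}=0$. For $c\ge0$, the last diagonal entry of $\sum_ic_iu_iu_i^\top$ is at most $L/\kappa$ times the first. Hence
\begin{equation}\label{eq:kappa}
\kappa_\star\ge\kappa/L .
\end{equation}

We use uniform sampling, and we write the weights as
\begin{equation}\label{eq:omega}
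p_i=\frac1m,\qquad w_i=\omega_i\norm{A_i}^2,\qquad\text{so that}\qquad B=\Sigma S\Sigma,\quad S=\frac1m\sum_i\omega_i\,y_iy_i^\top .
\end{equation}
A constant $\omega$ satisfies the coupling of \cite{MTMN}.

\begin{lemma}\label{lem:suff}
With the choice \eqref{eq:omega}, let $0<\delta<1$ and $F_k=\Sigma(I-B)^k\Sigma$. Suppose that
\[
G=\sum_{k\ge0}(1-\delta)^{-k-1}F_k^*F_k
\]
converges and that $\norm{G}\cdot\frac1m\sum_i|\omega_i|^2\le q$. Then $\rho\le1-\delta$ and
\[
\E\norm{e^k}^2\le\kappa^2\norm{G}\,(1-\delta)^k\norm{e^0}^2 .
\]
\end{lemma}

When there are enough rows, the weights can produce any symmetric matrix $S$.

\begin{assumption}\label{ass:quad}
There is $\nu>0$ such that $\frac1m\sum_i(y_i^\top Qy_i)^2\ge\nu\norm{Q}_F^2$ for every real symmetric $Q$.
\end{assumption}

This says that the matrices $y_iy_i^\top$ span the symmetric matrices. It holds for almost every $Y$ once $m\ge n(n+1)/2$. Necessarily $\nu\le1$.

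\begin{theorem}\label{thm:tall}
Suppose Assumption~\ref{ass:quad} holds and put $\eta=\nu/(210n)$. Let $\pi$ be a permutation of $\{1,\dots,n\}$ equal to its own inverse, and let
\[
\Delta=\min_j\ \min\Big\{1,\ \sqrt{q\lambda_j\lambda_{\pi(j)}},\ \frac{q\lambda_j}{\lambda_{\pi(j)}}\Big\}.
\]
There are complex weights for which \eqref{eq:update} with uniform sampling satisfies
\[
\E\norm{e^k}^2\le\frac{13\kappa^2}{\eta}\,(1-\eta\Delta)^k\norm{e^0}^2 .
\]
In particular $\delta_\C(q)\ge\eta\Delta$. If $\pi$ is the identity, the weights are real, so
\[
\delta_\R(q)\ge\eta\min\{1,\sqrt q/\kappa\}.
\]
\end{theorem}

The permutation pairs slow directions with faster ones. On each pair we make $B$ equal to
\begin{equation}\label{eq:block}
\begin{pmatrix}\gamma+z&\ii\sqrt{\gamma z}\\ \ii\sqrt{\gamma z}&0\end{pmatrix},
\end{equation}
whose eigenvalues are $\gamma$ and $z$. Multiplying the second coordinate by $\ii$ turns this into the real matrix of a damped oscillator. The faster direction thus acts as a momentum variable for the slower one.

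The two nontrivial terms in $\Delta$ reflect two constraints. A partner that is too slow gives too weak a coupling, and a partner that is too fast carries too much noise. For the slowest direction they balance when the partner has $\lambda=(q/\kappa)^{1/3}$, and then both equal $(q/\kappa)^{2/3}$. A geometric spectrum provides suitable partners for all slow directions at once.

\begin{corollary}\label{cor:geom}
Suppose Assumption~\ref{ass:quad} holds, $\lambda_j=\theta^{j-1}$ with $0<\theta<1$, and $1\le q\le\kappa$. Then each of the ratios
\[
\frac{\delta_+(q)}{1/\kappa},\qquad\frac{\delta_\R(q)}{\sqrt q/\kappa},\qquad\frac{\delta_\C(q)}{(q/\kappa)^{2/3}}
\]
lies between $\nu\theta/(1680n)$ and $4L$.
\end{corollary}

\section{Square Systems}\label{sec:square}
If $m=n$ and the weights are real, then $B$ is congruent to $\operatorname{diag}(p_iw_i)$. Convergence requires $B\succ0$, so all weights must be positive. Thus $\delta_\R(q)=\delta_+(q)$ for square systems.

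Complex weights remain useful, although $n$ of them cannot prescribe all of $B$. They can prescribe its eigenvalues, by the following result.

\medskip
\noindent\textbf{Friedland's theorem} \cite{Friedland}\textbf{.} \emph{If all principal minors of $M\in\C^{n\times n}$ are nonzero, then for any $z_1,\dots,z_n\in\C$ there is a complex diagonal matrix $C$ such that $CM$ has eigenvalues $z_1,\dots,z_n$.}
\medskip

This settles the limit of many threads for all matrices, square or not.

\begin{proposition}\label{prop:limit}
For every $A$, as $q\to\infty$, we have $\delta_+(q)\to4\kappa_\star/(\kappa_\star+1)^2$ and $\delta_\C(q)\to1$. We have $\delta_\R(q)\to1$ if and only if $I$ is a real linear combination of the matrices $u_iu_i^\top$.
\end{proposition}

For finite $q$ we must also control the size of the weights and the noise they cause.

\begin{theorem}\label{thm:square}
Let $A$ be as in \eqref{eq:factor}, with any $m\ge n$. Suppose some $n$ rows of $Y$ form a matrix in which, for every $k$, all $k\times k$ minors taken from the first $k$ columns are nonzero. Then there is $c_Y>0$, depending only on $Y$, such that for all $\Sigma$ and $q$,
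\[
\delta_\C(q)\ge c_Y\min\Big\{\sqrt{\lambda_{n-1}\lambda_n},\ \frac{q\lambda_n}{\lambda_{n-1}}\Big\}.
\]
\end{theorem}

The hypothesis holds for almost every $Y$. For fixed generic $Y$, a single thread with complex weights therefore beats all positive weights, with any number of threads, by an unbounded factor as soon as $\lambda_n\ll\lambda_{n-1}\ll1$. If $n\ge3$ and $\lambda_{n-1}=\kappa^{-1/3}$, then $\delta_\C(1)\ge c_Y\kappa^{-2/3}$. By \eqref{eq:upper} and \eqref{eq:kappa}, this is the exact order.

\section{Examples}\label{sec:examples}
\subsection{Sharpness of the General Result}
Let $Y$ have the six rows $(1,s,t)/\sqrt5$, where $s,t\ge0$ are integers with $s+t\le2$. No nonzero quadratic polynomial in $(s,t)$ vanishes at all six points. So Assumption~\ref{ass:quad} holds with an absolute constant $\nu$, and $L=4$.

Given $1\le q\le\kappa$, take
\[
(\lambda_1,\lambda_2,\lambda_3)=\big(1,\ (q/\kappa)^{1/3},\ 1/\kappa\big).
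\]
Theorem~\ref{thm:tall} gives $\delta_\R(q)\ge\eta\sqrt q/\kappa$. With $\pi$ exchanging $2$ and $3$, it gives $\delta_\C(q)\ge\eta(q/\kappa)^{2/3}$. By \eqref{eq:compare}, \eqref{eq:upper} and \eqref{eq:kappa},
\[
\frac{\eta}{8\kappa}\le\delta_+(q)\le\frac4{\kappa_\star}\le\frac{16}\kappa .
\]
Hence $\kappa_\star$ is comparable to $\kappa$, and all five inequalities in \eqref{eq:upper} and \eqref{eq:compare} are sharp up to absolute constants.

\subsection{Gaussian Matrices}
\begin{corollary}\label{cor:gauss}
Let the rows of $A$ be independent centered Gaussian vectors whose covariance has eigenvalues $2^{-(j-1)}$, $j=1,\dots,n$, and put $\kappa=2^{n-1}$. Let $m\ge12n(n+2)\log n$. With probability at least $1-2/n$, Corollary~\ref{cor:geom} applies, after row scaling, with $\theta=1/2$, $\nu=1/(n(n+2))$ and $L\le m^2n^2$.
\end{corollary}

When $m$ is polynomial in $n$, these constants are polylogarithmic in $\kappa$. Up to such factors, and for all $1\le q\le\kappa$, the optimal iteration counts on this one matrix are $\kappa$ for positive weights, $\kappa/\sqrt q$ for real weights and $(\kappa/q)^{2/3}$ for complex weights.

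\subsection{Interpolation at Clustered Nodes}
Fix distinct real numbers $t_1,\dots,t_n$ with $n\ge3$, and let $A_{ij}=(\varepsilon t_i)^{j-1}$ with $0<\varepsilon<1$. Up to a scalar, $Y$ is the Vandermonde matrix of the $t_i$, and $\lambda_j=\varepsilon^{2(j-1)}$. The minors in Theorem~\ref{thm:square} are nonzero multiples of Vandermonde determinants. Therefore
\[
\delta_\C(1)\ge c_Y\,\varepsilon^{2n-3},\qquad\text{while}\qquad \delta_\R(q)\le4L\,\varepsilon^{2n-2}\quad\text{for every }q .
\]

\section{Conclusion}
The saturation of RK with averaging depends on the sign of its weights. Real weights can keep improving the gap in proportion to $\sqrt q$. Complex weights can reach $(q/\kappa_\star)^{2/3}$, which is an acceleration even for one thread. Neither bound can be improved by more than a constant factor.

We have not determined $\delta_\C(q)$ for every individual spectrum, and we do not know how to find good weights without factoring $A$. Our weights also violate the coupling of \cite{MTMN}, so on an inconsistent system the mean iterate need not approach the least-squares solution.

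\appendix

\section{Proof of Lemma~\ref{lem:basic}}
The matrix $I-T_0$ is the average of $q$ independent copies of $Z=w_iu_iu_i^\top$, where $\E Z=B$ and $\E[Z^*XZ]=\cN(X)$. Therefore
\begin{equation}\label{eq:second}
\E\big[(I-T_0)^*X(I-T_0)\big]=\big(1-\tfrac1q\big)B^*XB+\tfrac1q\cN(X),
\end{equation}
which gives \eqref{eq:Phi}.

Let $\Psi$ be any linear map on Hermitian matrices that preserves positive semidefiniteness. Its operator norm for the spectral norm is $\norm{\Psi(I)}$, so $r(\Psi)=\lim_k\norm{\Psi^k(I)}^{1/k}$. In particular,
\begin{equation}\label{eq:positive}
\Psi(X)\preceq sX\ \text{ for some }X\succ0\quad\Longrightarrow\quad r(\Psi)\le s .
\end{equation}
By independence, $\E\norm{T_{k-1}\cdots T_0}_F^2=\tr\Phi^k(I)$. Hence $\rho=r(\Phi)$.

For (a), if $\rho<1-\delta$, then $X=\sum_{k\ge0}(1-\delta)^{-k}\Phi^k(I)$ converges and satisfies $\Phi(X)=(1-\delta)(X-I)$. The converse follows from \eqref{eq:positive} and $\E\norm{e^k}_X^2=(e^0)^*\Phi^k(X)e^0$.

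For (b), Jensen's inequality gives $\E\norm{T_{k-1}\cdots T_0}_F^2\ge\norm{(I-B)^k}_F^2$. The limit follows from \eqref{eq:Phi} and continuity of the spectral radius. \qed

\section{Proof of Lemma~\ref{lem:nec}}
Take $X\succ0$ with $\Phi(X)\preceq(1-\delta)X$. Expanding \eqref{eq:Phi} and dropping the positive semidefinite term $(1-\frac1q)B^*XB$ gives
\begin{equation}\label{eq:lyap}
B^*X+XB\succeq\delta X+\tfrac1q\cN(X).
\end{equation}
Testing \eqref{eq:lyap} on an eigenvector of $B$ shows that its eigenvalue has real part at least $\delta/2$. So $B$ is invertible. Since $Nv=0$ implies $Bv=0$, we get $N\succ0$. For real weights, $B$ is real symmetric and $B\preceq N$, so $\delta/2\le\lambda_{\min}(N)$.

\paragraph{The trace.}
Multiply \eqref{eq:lyap} by $X^{-1}$ and take the trace. Since $(u_i^\top Xu_i)(u_i^\top X^{-1}u_i)\ge1$,
\[
2\tr N\ge2\re\tr B\ge\frac1q\sum_ip_i|w_i|^2\ge\frac1q(\tr N)^2 .
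\]
Thus $\tr N\le2q$.

\paragraph{The Frobenius norm.}
For every $v$,
\[
\E\norm{(I-T_0)v}_X^2\le2\norm{v}_X^2+2\E\norm{T_0v}_X^2\le4\norm{v}_X^2 .
\]
By \eqref{eq:second}, $\cN(X)\preceq4qX$, and so $r(\cN)\le4q$ by \eqref{eq:positive}. The map $\cN$ is self-adjoint for the trace inner product. Therefore
\[
4q\norm{N}_F^2\ge\tr\big(N\cN(N)\big)=\sum_ip_i|w_i|^2(u_i^\top Nu_i)^2\ge\Big(\sum_ip_i|w_i|\,u_i^\top Nu_i\Big)^2=\norm{N}_F^4 .
\]

\paragraph{The cubic inequality.}
By \eqref{eq:lyap},
\[
\frac{d}{dt}\Big[\ee^{\delta t}\ee^{-tB^*}X\ee^{-tB}\Big]\preceq-\frac1q\,\ee^{\delta t}\ee^{-tB^*}\cN(X)\ee^{-tB}.
\]
Integrating gives
\begin{equation}\label{eq:integral}
\int_0^\infty\ee^{\delta t}\ee^{-tB^*}\cN(X)\ee^{-tB}\,dt\preceq qX .
\end{equation}
Restrict all indices to rows with $p_iw_i\ne0$, and put
\[
\xi_i=u_i^\top Xu_i>0,\qquad \Gamma_{ij}=\int_0^\infty\ee^{\delta t}\,\big|u_j^\top\ee^{-tB}u_i\big|^2\,dt .
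\]
Testing \eqref{eq:integral} on $u_i$ gives $\sum_jp_j|w_j|^2\xi_j\Gamma_{ij}\le q\xi_i$. Because $B^\top=B$, we have $\Gamma_{ij}=\Gamma_{ji}$. Using this symmetry and
\[
2|w_i||w_j|\le|w_j|^2\frac{\xi_j}{\xi_i}+|w_i|^2\frac{\xi_i}{\xi_j},
\]
we obtain
\begin{align}
\int_0^\infty\ee^{\delta t}\norm{N^{1/2}\ee^{-tB}N^{1/2}}_F^2\,dt
&=\sum_{i,j}p_ip_j|w_i||w_j|\,\Gamma_{ij}\notag\\
&\le\sum_i\frac{p_i}{\xi_i}\sum_jp_j|w_j|^2\xi_j\Gamma_{ij}\le q .\label{eq:H2}
\end{align}
The eigenvalues of $B$ have positive real part, so $B^{-2}=\int_0^\infty t\,\ee^{-tB}dt$. By Cauchy--Schwarz and \eqref{eq:H2},
\[
\norm{N^{1/2}B^{-2}N^{1/2}}^2\le q\int_0^\infty t^2\ee^{-\delta t}\,dt=\frac{2q}{\delta^3}.
\]
Cauchy--Schwarz also gives $|y^*Bv|\le\norm{y}_N\norm{v}_N$ for all $y,v$. So $R=N^{-1/2}BN^{-1/2}$ has $\norm{R}\le1$. Finally,
\[
R\,\big(N^{1/2}B^{-2}N^{1/2}\big)\,R=N^{-1},
\]
and therefore $\lambda_{\min}(N)^{-2}\le2q/\delta^3$. \qed

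\section{Proof of Theorem~\ref{thm:upper}}
Fix $p$ and $w$ with $\rho<1$, and let $0<\delta<1-\rho$. By the definition of $\kappa_\star$, we have $\lambda_{\min}(N)\le\norm{N}/\kappa_\star$.

For nonnegative weights, $N=B$, and Lemma~\ref{lem:basic}(b) gives $\norm{B}<2$. So $\delta\le2\lambda_{\min}(N)\le4/\kappa_\star$. In general, Lemma~\ref{lem:nec} gives $\lambda_{\min}(N)\le2\sqrt q/\kappa_\star$. Hence $\delta\le4\sqrt q/\kappa_\star$ for real weights, and $\delta^3\le8q^2/\kappa_\star^2$ for complex weights. This proves \eqref{eq:upper}.

For \eqref{eq:compare}, put $h=1/(4\sqrt q)$. Consider the probabilities $p_i'=p_i|w_i|/\tr N$ with the uniform positive weight $\alpha=h\tr N$. For this scheme $B'=hN$ and $\cN'(I)=\alpha B'$. By Lemma~\ref{lem:nec}, $\norm{B'}\le\frac12$ and $\alpha/q\le\frac12$. So \eqref{eq:Phi} gives
\[
\Phi'(I)\preceq I-2B'+B'^2+\frac\alpha qB'\preceq I-B' .
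\]
Thus $\lambda_{\min}(N)\le4\sqrt q\,\delta_+(q)$. Lemma~\ref{lem:nec} now gives $\delta\le8\sqrt q\,\delta_+(q)$ for real weights, and $\delta^3\le32q^2\delta_+(q)^2$ for complex weights.

Finally, let $q=1$ with real weights, and put $P_i=I-w_iu_iu_i^\top$. Then $\Phi(Z)=\sum_ip_iP_iZP_i$ is self-adjoint. Splitting a Hermitian $Z$ into positive and negative parts shows that $|\tr(Z\Phi(Z))|\le\tr(|Z|\Phi(|Z|))$. Consequently
\[
\rho=\max_{\norm{Z}_F=1}\ \sum_ip_i\tr(ZP_iZP_i).
\]
If $w_i<0$, then $P_i\succeq I$ and $\tr(ZP_iZP_i)\ge\norm{Z}_F^2$. Replacing such a weight by zero therefore does not increase $\rho$. \qed

\section{Proof of Lemma~\ref{lem:suff}}
Let
\[
X=\Sigma^{-1}G\Sigma^{-1}=\sum_{k\ge0}(1-\delta)^{-k-1}\big((I-B)^k\big)^*\Sigma^2(I-B)^k .
\]
Shifting the summation index gives $(I-B)^*X(I-B)=(1-\delta)X-\Sigma^2$. Since $A_i^\top=\Sigma y_i$ and $\norm{y_i}\le1$,
\[
\cN(X)=\frac1m\sum_i|\omega_i|^2(y_i^\top Gy_i)\,\Sigma y_iy_i^\top\Sigma\preceq q\,\Sigma^2 .
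\]
By \eqref{eq:Phi}, $\Phi(X)\preceq(1-\delta)X$. Also $\kappa^{-1}I\preceq\Sigma^2\preceq X\preceq\kappa\norm{G}I$. Both claims follow from Lemma~\ref{lem:basic}(a). \qed

\section{Proof of Theorem~\ref{thm:tall}}
We first show that any complex symmetric $S$ can be realized in \eqref{eq:omega}. We then choose $B$ block diagonal and verify Lemma~\ref{lem:suff} with $\delta=\eta\Delta$.

\paragraph{Realizing $S$.}
On real symmetric matrices, the map
\[
\mathcal L(Q)=\frac1m\sum_i(y_i^\top Qy_i)\,y_iy_i^\top
\]
is self-adjoint, and its eigenvalues are at least $\nu$. For real symmetric $S$, put $\omega_i=y_i^\top\mathcal L^{-1}(S)\,y_i$. Then \eqref{eq:omega} holds, and $\frac1m\sum_i\omega_i^2=\tr(S\,\mathcal L^{-1}(S))$. Treating real and imaginary parts separately, every complex symmetric $S$ is realized with
\begin{equation}\label{eq:cost}
\frac1m\sum_i|\omega_i|^2\le\frac{\norm{S}_F^2}{\nu}.
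\end{equation}

The blocks of $B$ will be the cycles of $\pi$, so $S$, $F_k$ and $G$ have the same block structure. We will use that, for $\delta\le s\le\frac12$,
\begin{equation}\label{eq:geometric}
\sum_{k\ge0}(1-\delta)^{-k-1}(1-s)^{2k}=\frac1{(1-\delta)-(1-s)^2}\le\frac1{s(1-s)}\le\frac2s .
\end{equation}

\paragraph{Fixed points.}
If $\pi(j)=j$, let $B_{jj}=z=\eta\min\{1,\sqrt q\lambda_j\}$. Then $z\ge\delta$ and $z\ge\eta\lambda_j$. Hence
\[
|S_{jj}|\le\eta\sqrt q,\qquad G_{jj}\le2\lambda_j^2/z\le2/\eta .
\]

\paragraph{Pairs.}
For a pair, write $\lambda'\ge\lambda$ for its two values of $\lambda_j$, and order the coordinates accordingly. Put
\[
\phi=\min\Big\{1,\sqrt{q\lambda\lambda'},\frac{q\lambda}{\lambda'}\Big\},\qquad z=\eta\phi,\qquad\gamma=4\eta\max\{\phi,\lambda'^2\},\qquad\epsilon=\sqrt{z/\gamma}.
\]
Then $\lambda\le\phi\le\sqrt q\lambda'$, $\delta\le z\le\gamma\le\frac12$ and $\epsilon\le\frac12$. Let the block of $B$ be \eqref{eq:block}.

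The entries of the corresponding block of $S=\Sigma^{-1}B\Sigma^{-1}$ satisfy
\[
\frac{\gamma+z}{\lambda'}\le5\eta\sqrt q,\qquad
\frac{\gamma z}{\lambda\lambda'}=\frac{4\eta^2\max\{\phi^2,\phi\lambda'^2\}}{\lambda\lambda'}\le4\eta^2q .
\]
The second quantity is the squared modulus of each off-diagonal entry. So this block contributes at most $33\eta^2q$ to $\norm{S}_F^2$.

The vectors $v_1=(1,\ii\epsilon)^\top$ and $v_2=(\epsilon,\ii)^\top$ are eigenvectors of \eqref{eq:block}, with eigenvalues $\gamma$ and $z$. They satisfy $v_1^\top v_2=0$ and $v_1^\top v_1=-v_2^\top v_2=1-\epsilon^2$. On this block, therefore,
\[
(I-B)^k=\frac{(1-\gamma)^kv_1v_1^\top-(1-z)^kv_2v_2^\top}{1-\epsilon^2}.
\]
Since $\norm{\Sigma v_1}^2\le\frac54\lambda'$ and $\norm{\Sigma v_2}^2=\epsilon^2\lambda'+\lambda$, the block of $F_k$ has norm at most
\[
\frac43\Big[\frac54\lambda'(1-\gamma)^k+(\epsilon^2\lambda'+\lambda)(1-z)^k\Big].
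\]
Apply Minkowski's inequality and \eqref{eq:geometric}, and use $\epsilon^2/\sqrt z=\epsilon/\sqrt\gamma\le1/(2\sqrt\gamma)$. The block $G'$ of $G$ then satisfies
\[
\norm{G'}^{1/2}\le\frac{4\sqrt2}3\Big[\frac74\frac{\lambda'}{\sqrt\gamma}+\frac\lambda{\sqrt z}\Big]\le\frac{4\sqrt2}3\Big[\frac78+1\Big]\frac1{\sqrt\eta}=\frac5{\sqrt{2\eta}} .
\]

\paragraph{Combining the blocks.}
We have shown that $\norm{G}\le25/(2\eta)$ and $\norm{S}_F^2\le\frac{33}2n\eta^2q$. By \eqref{eq:cost},
\[
\norm{G}\cdot\frac1m\sum_i|\omega_i|^2\le\frac{825}4\cdot\frac{n\eta}\nu\,q\le q .
\]
Lemma~\ref{lem:suff} gives the stated error bound. If $\pi$ is the identity, then $S$ and the weights are real, and $\Delta=\min\{1,\sqrt q/\kappa\}$. \qed

\section{Proof of Theorem~\ref{thm:square}}
Give probability zero to all but the $n$ chosen rows, so that we may assume $m=n$. The symbol $\lesssim$ hides constants depending only on $Y$. Put $z=\sqrt{\lambda_{n-1}\lambda_n}$, and choose the target eigenvalues
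\[
z_j=\lambda_j\quad(j\le n-2),\qquad z_{n-1}=z_n=z .
\]
They are nonincreasing, lie in $[z,1]$, and satisfy $z_1\cdots z_k\le\lambda_1\cdots\lambda_k$ for all $k$.

The matrix $M=Y\Sigma^2Y^\top$ is positive definite. By Friedland's theorem there is $C=\operatorname{diag}(c_1,\dots,c_n)$ such that $CM$ has eigenvalues $z_j$. These are also the eigenvalues of $B_0=\Sigma S_0\Sigma$, where $S_0=Y^\top CY$.

\paragraph{The weights are bounded.}
For $J\subseteq\{1,\dots,n\}$ with $|J|=k$, let $g_J=\det M_{JJ}/(\lambda_1\cdots\lambda_k)$. By the Cauchy--Binet formula,
\[
0<\det\big(Y_{J,\{1,\dots,k\}}\big)^2\le g_J\le\sum_{|J'|=k}\det(Y_{J,J'})^2 .
\]
So the $g_J$ lie in a compact subset of $(0,\infty)$ that does not depend on $\Sigma$. The sum of the principal $k\times k$ minors of $CM$ is the $k$th elementary symmetric function of the $z_j$. Hence
\begin{equation}\label{eq:symmetric}
\Big|\sum_{|J|=k}g_J\prod_{j\in J}c_j\Big|\le\binom nk,\qquad k=1,\dots,n .
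\end{equation}
Suppose that $\norm{c}\to\infty$ along some sequence of choices of $\Sigma$ and $C$. Divide \eqref{eq:symmetric} by $\norm{c}^k$ and pass to a convergent subsequence. We obtain a unit vector $\hat c$ and positive numbers $\hat g_J$ with $\sum_{|J|=k}\hat g_J\prod_{j\in J}\hat c_j=0$ for every $k$. When $k$ is the size of the support of $\hat c$, this sum has exactly one nonzero term, a contradiction. Thus $\norm{c}\lesssim1$ and $\norm{S_0}\lesssim1$.

\paragraph{A resolvent bound.}
Let
\[
F(\zeta)=\Sigma(\zeta I+B_0)^{-1}\Sigma=(\zeta\Sigma^{-2}+S_0)^{-1}.
\]
The matrix $\zeta\Sigma^{-2}+S_0$ has determinant $\prod_l(\zeta+z_l)/\lambda_l$, and its $l$th row has norm $\lesssim(|\zeta|+\lambda_l)/\lambda_l$. Bound each cofactor by Hadamard's inequality, and use $\lambda_j/(|\zeta|+\lambda_j)\le1/(1+|\zeta|)$ for the omitted row $j$. Cramer's rule gives
\begin{equation}\label{eq:resolvent}
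\norm{F(\zeta)}_F\lesssim\frac1{1+|\zeta|}\prod_{l=1}^n\frac{|\zeta|+\lambda_l}{|\zeta+z_l|}.
\end{equation}

Let $0<h\le1$ and $s=1-hz/2\ge\frac12$. Consider the circle $\zeta=(s\ee^{\ii t}-1)/h$ with $|t|\le\pi$. Since $0\le1-hz_l<s$,
\[
|\zeta+z_l|\ge\frac{s-(1-hz_l)}h\ge\frac{z_l}2,\qquad\text{and so}\qquad|\zeta|+z_l\le5|\zeta+z_l| .
\]
Insert this in \eqref{eq:resolvent} and use $\lambda_n\le z$. On the circle we obtain
\begin{equation}\label{eq:circle}
\norm{F(\zeta)}_F\lesssim\frac1{1+|\zeta|}\cdot\frac{|\zeta|+\lambda_{n-1}}{|\zeta|+z}\le\frac1{1+|\zeta|}+\frac{\lambda_{n-1}}{z+|\zeta|}.
\end{equation}
Also $|s\ee^{\ii t}-1|^2\ge4s\sin^2(t/2)\ge t^2/9$, so $|\zeta|\ge|t|/(3h)$.

\paragraph{Choosing the step.}
Take $\omega_i=nhc_i$ in \eqref{eq:omega}, so that $B=hB_0$. Let $\delta=1-s^2\ge hz/2$. Since $r(I-B)=1-hz<s$,
\[
\sum_{k\ge0}(s\ee^{\ii t})^{-k-1}F_k=h^{-1}F(\zeta).
\]
By Parseval's identity and \eqref{eq:circle},
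\[
\norm{G}\le\tr G=\frac1{2\pi h^2}\int_{-\pi}^\pi\norm{F(\zeta)}_F^2\,dt\lesssim\frac1h\Big(1+\frac{\lambda_{n-1}^2}z\Big).
\]
As $\frac1n\sum_i|\omega_i|^2\lesssim h^2$, Lemma~\ref{lem:suff} applies with
\[
h=c'\min\{1,\ qz/\lambda_{n-1}^2\}
\]
for a small enough $c'\in(0,1]$ depending only on $Y$. Therefore
\[
\delta_\C(q)\ge\frac{hz}2=\frac{c'}2\min\Big\{z,\ \frac{q\lambda_n}{\lambda_{n-1}}\Big\}.
\]
\qed

\section{Proposition and Corollary Proofs}
\subsection{Proof of Proposition~\ref{prop:disc}}
We may assume $0<\delta<1-\rho$. Let $H=\sum_ip_iu_iu_i^\top$. It is positive definite because $N$ is, and $\lambda_{\min}(H)\le1/\kappa_\star$ because $\norm{H}\le1$.

The hypothesis says that $|w_i|^2\le2\re w_i$. By Cauchy--Schwarz, for all $v$,
\[
\norm{H^{-1/2}Bv}^2\le\sum_ip_i|w_i|^2|u_i^\top v|^2\le2\re(v^*Bv).
\]
Substituting $v=B^{-1}y$ gives $y^*H^{-1}y\le2\re(y^*B^{-1}y)$. Summing over an orthonormal basis,
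\[
\kappa_\star\le\tr H^{-1}\le2\re\tr B^{-1}\le4n/\delta .
\]
The last step uses that the eigenvalues of $B$ have modulus at least $\delta/2$, by Lemma~\ref{lem:nec}. \qed

\subsection{Proof of Proposition~\ref{prop:limit}}
By Lemma~\ref{lem:basic}(b), each gap tends to $1-\inf r(I-B)^2$. The infimum is over $B=\sum_ic_iu_iu_i^\top$ with coefficients in the relevant class.

For real coefficients, $r(I-B)=\norm{I-B}$. The infimum is then the squared distance from $I$ to a closed subspace, so it vanishes exactly when $I$ lies in that subspace. For nonnegative coefficients, optimizing the scale of $B$ gives $\inf\norm{I-B}=(\kappa_\star-1)/(\kappa_\star+1)$.

For complex coefficients, let $U$ consist of $n$ linearly independent rows $u_i^\top$. Friedland's theorem gives a diagonal $C$ such that all eigenvalues of $CUU^\top$ equal one. The same is true of $B=U^\top CU$, so $r(I-B)=0$. \qed

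\subsection{Proof of Corollary~\ref{cor:geom}}
The upper bounds follow from \eqref{eq:upper} and \eqref{eq:kappa}. Theorem~\ref{thm:tall} gives $\delta_\R(q)\ge\eta\sqrt q/\kappa$, and then \eqref{eq:compare} gives $\delta_+(q)\ge\eta/(8\kappa)$.

For complex weights, let $\mu=(q/\kappa)^{1/3}\in[\lambda_n,1]$, and let $a$ be the largest index with $\lambda_a\ge\mu$. Then $\lambda_a\le\mu/\theta$. Define $\pi(j)=j$ for $j<a$ and $\pi(j)=a+n-j$ for $j\ge a$. For every $j$,
\[
q\lambda_j\lambda_{\pi(j)}\ge q\lambda_a\lambda_n\ge\mu^4,\qquad
\frac{q\lambda_j}{\lambda_{\pi(j)}}\ge\frac{q\lambda_n}{\lambda_a}\ge\theta\mu^2 .
\]
So $\Delta\ge\theta\mu^2$, and Theorem~\ref{thm:tall} gives $\delta_\C(q)\ge\eta\theta(q/\kappa)^{2/3}$. \qed

\subsection{Proof of Corollary~\ref{cor:gauss}}
After rescaling the rows, \eqref{eq:factor} holds with the $y_i$ independent and uniform on the unit sphere. For real symmetric $Q$,
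\[
\E(y_i^\top Qy_i)^2=\frac{(\tr Q)^2+2\norm{Q}_F^2}{n(n+2)} .
\]
We use the matrix Chernoff bound \cite{Tropp}. If $W$ is a sum of independent positive semidefinite $d\times d$ matrices of norm at most one, and $\mu=\lambda_{\min}(\E W)$, then
\[
\Pr\big(\lambda_{\min}(W)\le\mu/2\big)\le d\,\ee^{-\mu/8}.
\]
Apply it to the operators $Q\mapsto(y_i^\top Qy_i)y_iy_i^\top$. Here $d\le n^2$ and $\mu\ge2m/(n(n+2))\ge24\log n$. So Assumption~\ref{ass:quad} holds with $\nu=1/(n(n+2))$, except with probability at most $1/n$.

Each ratio $y_{in}/y_{i1}$ is standard Cauchy, so its modulus exceeds $mn$ with probability at most $2/(\pi mn)$. By a union bound, $L\le m^2n^2$ except with probability at most $1/n$. \qed

\end{document}
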